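# Which Distributions Admit Stable Sparse Codes?

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the error of the best code with $K$ atoms and $s$ nonzero coefficients, for every distribution with a finite second moment, when the coefficients carry a ridge penalty. For unit ridge weight one variational formula gives the error within a factor of 4, in every dimension and for all $K$ and $s$. The formula shows that the only obstruction to such a stable code is correlation with a random vector that evades every line. Without the penalty, we determine the error of every centered log-concave distribution from its covariance spectrum, up to universal factors in the error, in $K$ and in $s$. For general distributions the penalty cannot be dropped. Given any $C$, for large $s$ there are distributions that are exactly $s$-sparse in $K$ atoms, but whose stable codes with $K^C$ atoms need sparsity $s^{1.44}$.

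## 1 Introduction

Sparse coding approximates a random vector $X\in\mathbb R^N$ by combinations $Dy$ of a few columns of a dictionary $D=[d_1,\dots,d_K]$, which is chosen to suit the distribution of $X$ [17]. Throughout, $E\|X\|^2<\infty$, the atoms satisfy $\|d_i\|\le1$, and $1\le s\le K$. For $\tau\ge0$ we study

$$R_\tau(K,s)=\inf_D\;E\min_{\|y\|_0\le s}\Big(\|X-Dy\|^2+\tau\|y\|^2\Big).$$

Thus $R_0$ is the plain reconstruction error. A fixed $\tau>0$ charges for representations in which huge coefficients nearly cancel, and we then speak of *stable* codes. A code with $E\|y\|^2\le\Lambda$ pays a penalty of at most $\tau\Lambda/m$ once each atom is repeated $m$ times. So the penalty is a mild requirement for codes whose coefficients are of the size of the data.

Maurer, Pontil and Baldassarre [14] set out to delimit the distributions for which sparse coding can succeed. They call $X$ evasive if it is very unlikely to fall near any given low dimensional subspace, and they show, by a union bound over all supports, that such an $X$ has no good sparse code. This leaves open what happens for all other distributions.

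In this paper we give a condition that is both necessary and sufficient for stable codes. It differs from evasiveness in two ways. It involves only lines, and it is imposed on an auxiliary vector correlated with $X$.

**Definition 1** For $p\in(0,1]$, the *exposure* of a square integrable random vector $Z$ is

$$\omega_p(Z)=\inf_{t\ge0}\Big\{Et+\frac1p\sup_{\|u\|\le1}E\big(\langle Z,u\rangle^2-t\big)_+\Big\},$$

where $t$ ranges over the nonnegative integrable random variables. For $\kappa>0$ put

$$L(\kappa,p)=\sup_{Z\neq0}\frac{\big(E\langle X,Z\rangle\big)^2}{E\|Z\|^2+\kappa\,\omega_p(Z)},$$

where $Z$ ranges over the square integrable random vectors on the probability space of $X$.

For a unit vector $u$, the squared distance from $Z$ to the line $\mathbb Ru$ is $\|Z\|^2-\langle Z,u\rangle^2$. Small exposure therefore means that $Z$ evades each line, except on an event of probability about $p$. No dictionary appears in the definition of $L$.

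**Theorem 1** *Let $X$ be any random vector with $E\|X\|^2<\infty$.*

*(i) For $1\le s\le K$ and $\tau>0$,*

$$L\Big(\frac s\tau,\frac sK\Big)\le R_\tau(K,s)\le L\Big(\frac s{2+2\tau},\frac sK\Big)\le\Big(2+\frac2\tau\Big)L\Big(\frac s\tau,\frac sK\Big).\tag{1}$$

*The middle inequality also holds for $\tau=0$. In particular,*

$$R_1(4K,4s)\le L(s,s/K)\le R_1(K,s)\le4L(s,s/K).$$

*(ii) Let $Q(K,\kappa)=\inf_DE\min_y\big(\|X-Dy\|^2+\|y\|_1^2/\kappa\big)$. For $\varepsilon>0$ and every integer $m\ge2(\kappa+1)/\varepsilon$,*

$$L(\kappa,1/K)\le Q(K,\kappa),\qquad Q(mK,\kappa)\le(1+\varepsilon)L(\kappa,1/K).$$

So whenever stable sparse coding fails, a single random vector $Z$ certifies the failure against all dictionaries at once. When no such $Z$ exists, the proof produces a good dictionary by drawing the atoms independently from one suitable law.

The simplest certificate is $X$ itself. If $\|X\|=1$, it gives

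$$L(\kappa,p)\ge\frac1{1+\kappa\,\omega_p(X)}.\tag{2}$$

The following example shows that even this case reaches beyond a union bound over supports.

*Example 1 (Parity features)* Let $\theta$ be uniform on $\{-1,1\}^n$, and let $X=\binom nd^{-1/2}\big(\prod_{i\in S}\theta_i\big)_{|S|=d}$. Some line carries mass at least $2^{-n}$. A union bound over supports therefore says nothing once $\binom Ks\ge2^n$, which happens at $s\approx n/\ln(K/s)$. In Sect. 2.3 we show that, for fixed $d$, stable codes require sparsity of order $(n/\ln(K/s))^d$, and that this order is attained.

We turn to unrestricted coefficients. Let $\Sigma$ be a positive semidefinite matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and set $\lambda_i=0$ for $i>N$. With $r=\lceil s\ln(eK/s)\rceil$, define

$$\Psi(K,s)=\sum_{i>s+r}\lambda_i+\max_{1\le m\le r}m\big(e^{-2r}\lambda_{s+1}\cdots\lambda_{s+m}\big)^{1/m}.$$

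**Theorem 2** *There is a universal constant $c>0$ with the following properties.*

*(i) If $EXX^\top=\Sigma$, then $R_0(31K,12s)\le4\Psi(K,s)$.*

*(ii) If $X=Y+W$, where $W$ is log-concave with covariance $\Sigma$ and $Y$ is independent of $W$, then $R_0(K,s)\ge c\,\Psi(K,s)$.*

*Both bounds apply to every centered log-concave $X$ with covariance $\Sigma$.*

Up to constants, log-concave distributions are thus the hardest to code among all distributions with the same second moments.

*Example 2 (Power laws)* Let $X$ be centered and log-concave with $\lambda_i=i^{-\beta}$ for $i\le N$, where $\beta>1$. If $s\ge12$, $K\ge3s$ and $N\ge4r$, then $R_0(K,s)$ is of order $(s\ln(eK/s))^{1-\beta}$, with constants depending only on $\beta$. This is verified in Sect. 2.1.

One might expect the penalty in Theorem 1 to be a technicality, since a learned dictionary could absorb any cancellations into new atoms. The last theorem shows that this is false.

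**Theorem 3**

*(i) Let $0<a<\log_2e=1.4426\ldots$ and $C\ge1$. For every sufficiently large $s$ of the form $2^k$, there are arbitrarily large $K$ and random unit vectors $X$ with*

$$R_0(K,s)=0\quad\text{and}\quad\omega_{K^{-C}}(X)\le s^{-a}.$$

*Hence $R_1(K',s')\ge1/2$ whenever $K'\le K^C$ and $s'\le s^a$.*

*(ii) Let $C\ge1$ and $\varepsilon\in(0,1)$. There are $K$ and a random unit vector $X$ with*

$$R_0(K,2)=0\quad\text{and}\quad\omega_{1/(CK)}(X)\le\varepsilon.$$

*Hence $R_1(K',s')\ge1/2$ whenever $K'\le CK$ and $s'\le1/\varepsilon$.*

The two consequences follow from (1) and (2), because $\omega_p$ is nonincreasing in $p$. We do not obtain matching bounds on $R_0$ for arbitrary distributions. In that generality we only have the bracket (3) below.

The work closest to Theorem 1 is that of Bhaskara and Tai [6]. They assume that a code with bounded coefficients exists, and efficiently construct one with a small additional error, more atoms and larger sparsity. Their greedy step maximizes a thresholded correlation with the residual, a quantity related to $\omega_p$. Theorem 1 instead evaluates the optimal error itself, at the same $K$ and $s$, and makes no claim of efficiency. Convex relaxations of dictionary learning appear in [4, 9]. For a fixed dictionary, ridge-penalized sparsity is relaxed in [2, 18]. Our proof also uses the threshold formula for tail averages [20], Maurey's sampling argument [19], and the division of a dictionary into sections, as in sparse regression codes [21].

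Bounds of the type in Theorem 2 are known for isotropic data [1, 14, 15], and for the quantization of Gaussian [12] and log-concave [13] sources. Part (ii) combines the union bound of [14] with the slicing theorem of Klartag and Lehec [11]. Theorem 3 bears on a question of Kelner, Koehler, Meka and Rohatgi [10], as we explain in Sect. 2.3.

## 2 Applications and Examples

### 2.1 PCA

When $K=s$ we have $p=1$, and $\omega_1(Z)$ is the largest eigenvalue of $EZZ^\top$. Lemma 1 below then gives

$$L(\kappa,1)=\min\big\{\operatorname{tr}\big((I+\kappa A)^{-1}EXX^\top\big):A\succeq0,\ \operatorname{tr}A\le1\big\}.$$

So only second moments matter, as they do for PCA. For $K>s$, Proposition 1 bounds the exposure by moments of order $\ln(K/s)$. This is how an overcomplete dictionary gains access to the tails of the distribution.

The first term of $\Psi$ is the error of PCA with $s+r$ components. In Example 2 it is of order $r^{1-\beta}$. The second term is no larger in order, since

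$$m\big(e^{-2r}\lambda_{s+1}\cdots\lambda_{s+m}\big)^{1/m}\le m(e/m)^\beta e^{-2r/m}\le C_\beta\,r^{1-\beta}.$$

Now apply Theorem 2(ii) to $(K,s)$, and Theorem 2(i) to $(\lfloor K/31\rfloor,\lfloor s/12\rfloor)$. This proves the claim of Example 2. For such data, the whole benefit of overcompleteness is a factor of order $\ln(eK/s)$ in the number of principal components.

### 2.2 K-means Clustering

Clustering with $K$ centers is a code with $s=1$ whose coefficient is fixed. Its error is therefore at least $c\,\Psi(K,1)$ for any signal corrupted by independent log-concave noise with covariance $\Sigma$.

Conversely, the code that proves Theorem 2(i) combines PCA with clustering. It keeps the leading $s$ principal components and splits the next ones into $O(s)$ blocks. Each block is quantized separately, with a free gain. On centered log-concave data no dictionary improves on this scheme, apart from the constants in Theorem 2.

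### 2.3 Sparse Coding Methods

*The $\ell_1$ method.* The penalty in $Q$ is the Lagrangian form of a constraint on $E\|y\|_1^2$. Theorem 1(ii) evaluates this problem within a factor $1+\varepsilon$, at the price of multiplying $K$ by $O((\kappa+1)/\varepsilon)$. It needs no incoherence assumption.

Theorem 1 remains true, with the same proof, if the atoms are confined to a compact subset of the unit ball and $u$ in Definition 1 is confined to the same set. This covers dictionaries with nonnegative entries.

*Unrestricted coefficients.* Replace a dictionary by orthonormal bases of the $\binom Ks$ subspaces spanned by $s$ of its atoms. This produces at most $s\binom Ks$ atoms, and codes with the same error and $\|y\|\le\|X\|$. Hence, for every distribution and every $\tau>0$,

$$L\Big(\frac s\tau,\binom Ks^{-1}\Big)-\tau E\|X\|^2\le R_0(K,s)\le L\Big(\frac s2,\frac sK\Big).\tag{3}$$

*Parity features.* In Example 1, $\langle X,u\rangle$ is a polynomial of degree $d$ in $\theta$. Hypercontractivity [16, Chap. 9] gives $\|\langle X,u\rangle\|_{L^q}^2\le(q-1)^d/\binom nd$ for $q\ge2$ and $\|u\|\le1$. Apply Proposition 1(i) with $q=2\ln(eK/s)$, and then (1) and (2). The result is

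$$R_1(K,s)\ge\frac12\qquad\text{whenever}\qquad s\le\frac{\binom nd}{e\,\big(2\ln(eK/s)\big)^d}.$$

For the converse, cut $\{1,\dots,n\}$ into blocks of length at most $\ell$, and group the sets $S$ according to the blocks they meet. This splits $X$ into at most $s_0=\lceil n/\ell\rceil^d$ orthogonal parts, each taking at most $2^{d\ell}$ values. Use the normalized values as atoms, and repeat each one $m$ times. Then $R_1(m2^{d\ell}s_0,\,ms_0)\le1/m$. For fixed $d$ and $m$, this sparsity has order $(n/\ln(K/s))^d$.

*Feature adaptation.* Kelner et al. [10] ask whether any $K$ features admit a small dictionary such that every $s$-sparse combination of the features has correlation at least $\alpha$ with some atom. Orthonormal features allow $\alpha=s^{-1/2}$.

For the features in Theorem 3(i), every dictionary with at most $K^C$ atoms satisfies $E\max_i\langle X,d_i\rangle^2\le s^{-a}$. So no dictionary of fixed polynomial size can achieve $\alpha=s^{-0.72}$ in general. We do not decide whether some smaller power of $s$ is achievable.

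## 3 Proofs

We write $B_N$ for the closed unit ball and $|||\cdot|||$ for the operator norm. The Frobenius norm is $\|\cdot\|_F$, and $\operatorname{per}$ denotes the permanent.

We use two published results.

- *Fan's minimax theorem* [8]. Let $f(a,b)$ be real valued on a product of convex sets, convex and lower semicontinuous in $a$, and concave in $b$. If $a$ ranges over a compact set, then $\min_a\sup_bf=\sup_b\min_af$.
- *The slicing theorem* [11], in its equivalent form for log-concave measures (see [5]). There is a universal constant $A_0$ such that every log-concave density on $\mathbb R^m$ with covariance $\Gamma$ is bounded by $A_0^m(\det\Gamma)^{-1/2}$.

### 3.1 Stable Sparse Codes

Since $\omega_p(bZ)=b^2\omega_p(Z)$ for real $b$, optimizing over the scale of $Z$ gives

$$L(\kappa,p)=\sup_Z\Big\{E\big[2\langle X,Z\rangle-\|Z\|^2\big]-\kappa\,\omega_p(Z)\Big\}.\tag{4}$$

We first pass to the dual of this problem. For a probability measure $\pi$ on $B_N$, define

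$$\mathcal A_p(\pi)=\Big\{\frac1p\int uu^\top w(u)\,d\pi(u):\ 0\le w\le1,\ \int w\,d\pi=p\Big\},$$

$$\varphi_\pi(x)=\min_{A\in\mathcal A_p(\pi)}x^\top(I+\kappa A)^{-1}x.$$

The admissible functions $w$ form a weak\* compact convex subset of $L^\infty(\pi)$. Hence $\mathcal A_p(\pi)$ is a compact convex set of positive semidefinite matrices.

**Lemma 1** *Each $\varphi_\pi$ is convex, and $L(\kappa,p)=\min_\pi E\varphi_\pi(X)$.*

*Proof* Put

$$F(\pi;Z,t)=E\big[2\langle X,Z\rangle-\|Z\|^2-\kappa t\big]-\frac\kappa p\int E\big(\langle Z,u\rangle^2-t\big)_+\,d\pi(u).$$

The integrand is continuous in $u$ by dominated convergence. So $F$ is affine and weakly continuous on the compact set of probability measures on $B_N$. It is also concave in $(Z,t)$. By (4) and Fan's theorem,

$$L(\kappa,p)=\sup_{Z,t}\min_\pi F=\min_\pi\sup_{Z,t}F.$$

It remains to show that $\sup_{Z,t}F=E\varphi_\pi(X)$ for each $\pi$. For $z\in\mathbb R^N$ we claim that

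$$h(z):=\max_{A\in\mathcal A_p(\pi)}z^\top Az=\min_{t\ge0}\Big\{t+\frac1p\int\big(\langle z,u\rangle^2-t\big)_+d\pi\Big\}.\tag{5}$$

The inequality $\le$ holds because $\langle z,u\rangle^2w\le tw+(\langle z,u\rangle^2-t)_+$. For equality, let

$$t(z)=\inf\big\{t\ge0:\pi\{\langle z,u\rangle^2>t\}\le p\big\}.$$

Take $w=1$ where $\langle z,u\rangle^2>t(z)$, and $w=0$ where $\langle z,u\rangle^2<t(z)$. On the remaining set take the constant that makes $\int w\,d\pi=p$. This proves (5). The function $t(z)$ is Borel and satisfies $t(z)\le\|z\|^2$.

A second application of Fan's theorem gives

$$\max_z\big\{2\langle x,z\rangle-\|z\|^2-\kappa h(z)\big\}=\min_{A\in\mathcal A_p(\pi)}\max_z\big\{2\langle x,z\rangle-z^\top(I+\kappa A)z\big\}=\varphi_\pi(x).$$

Thus $\varphi_\pi$ is a maximum of affine functions, and so it is convex. By (5) we also have $F\le E\varphi_\pi(X)$.

The maximizer $z(x)$ is the proximal map of the convex function $\kappa h/2$. It is therefore 1-Lipschitz, with $z(0)=0$. The choice $Z=z(X)$, $t=t(Z)$ is admissible and gives $F=E\varphi_\pi(X)$. □

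The next lemma turns $\pi$ into a dictionary.

**Lemma 2** *Let $D$ consist of $ns$ independent atoms with law $\pi$, and let $q=1-(1-p)^n$. For each $x\in\mathbb R^N$ there are $z\in\mathbb R^N$ and $b\ge0$ with $\varphi_\pi(x)=\|z\|^2+b/\kappa$, and a random code $y$ with $\|y\|_0\le s$, such that*

$$E\|x-Dy\|^2\le\|z\|^2+\frac b{qs},\qquad E\|y\|^2=\frac b{qs},\qquad E\|y\|_1^2\le b+\frac b{qs}.$$

*Proof* Let $A$ attain the minimum in $\varphi_\pi(x)$, and let $w$ be a corresponding weight. Define the probability measure $\nu=w\pi/p$. Put

$$z=(I+\kappa A)^{-1}x,\qquad c(u)=\kappa\langle z,u\rangle,\qquad b=\int c^2\,d\nu=\kappa^2z^\top Az.$$

Then

$$\int c(u)\,u\,d\nu(u)=\kappa Az=x-z,\qquad\varphi_\pi(x)=\langle x,z\rangle=\|z\|^2+b/\kappa.$$

Divide the atoms into $s$ sections of size $n$. Independently mark each atom $u$ with probability $w(u)$. A section contains a marked atom with probability $q$. Given that it does, its first marked atom has law $\nu$. Assign to this atom $u$ the coefficient $c(u)/(qs)$, and assign zero to all other atoms of the section.

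The sections contribute independently to $Dy$. Each contribution has mean $(x-z)/s$ and second moment at most $b/(qs^2)$. This gives the first bound.

The absolute coefficients of the sections are also independent. Each has second moment $b/(qs^2)$ and mean $s^{-1}\int|c|\,d\nu\le\sqrt b/s$. This gives the other two statements. □

*Proof (Proof of Theorem 1)* We begin with the lower bounds. For any $D$, $y$ and $Z$,

$$\|X-Dy\|^2\ge2\langle X,Z\rangle-\|Z\|^2-2\sum_iy_i\langle Z,d_i\rangle.\tag{6}$$

If $\|y\|_0\le s$ and $t\ge0$, then

$$2\sum_iy_i\langle Z,d_i\rangle-\tau\|y\|^2\le\frac1\tau\sum_{i:\,y_i\ne0}\langle Z,d_i\rangle^2\le\frac1\tau\Big(st+\sum_{i=1}^K\big(\langle Z,d_i\rangle^2-t\big)_+\Big).$$

The right side does not depend on $y$. The infimum of its expectation over $t$ is at most $(s/\tau)\,\omega_{s/K}(Z)$. Together with (4) and (6), this proves the first inequality in (1).

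For arbitrary $y$ we have instead

$$2\sum_iy_i\langle Z,d_i\rangle-\frac{\|y\|_1^2}\kappa\le\kappa\max_i\langle Z,d_i\rangle^2\le\kappa\Big(t+\sum_{i=1}^K\big(\langle Z,d_i\rangle^2-t\big)_+\Big).$$

In the same way this gives $Q(K,\kappa)\ge L(\kappa,1/K)$.

For the middle inequality in (1), let $\tau\ge0$ and set

$$\kappa=\frac s{2+2\tau},\qquad p=\frac sK,\qquad n=\lfloor K/s\rfloor.$$

Since $p>1/(n+1)$, we have $q\ge1-(n/(n+1))^n\ge1/2$. Take the minimizing $\pi$ of Lemma 1, and the random dictionary of Lemma 2, completed arbitrarily to $K$ atoms. For every $x$,

$$E_D\min_{\|y\|_0\le s}\big(\|x-Dy\|^2+\tau\|y\|^2\big)\le\|z\|^2+\frac{(1+\tau)b}{qs}\le\|z\|^2+\frac b\kappa=\varphi_\pi(x).$$

The law of $D$ does not depend on $x$. Integrating over $X$ and applying Fubini's theorem, we find a dictionary whose penalized error is at most $L(\kappa,p)$.

The last inequality in (1) holds because Definition 1 gives $L(\kappa',p)\le(\kappa/\kappa')L(\kappa,p)$ for $\kappa'\le\kappa$.

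For the upper bound in (ii), use $p=1/K$ and $m$ sections of size $n=K$. Again $q\ge1/2$, and Lemma 2 gives

$$E\Big(\|x-Dy\|^2+\frac{\|y\|_1^2}\kappa\Big)\le\|z\|^2+\frac b\kappa\Big(1+\frac{2(\kappa+1)}m\Big)\le(1+\varepsilon)\varphi_\pi(x).$$

We conclude by Fubini's theorem as before. □

We record a moment bound and some closure properties. The last of these allows noise that depends on the signal.

**Proposition 1** *Fix $\kappa$ and $p$, and write $L(X)$ for $L(\kappa,p)$.*

*(i) For $q\ge2$, $\ \omega_p(Z)\le p^{-2/q}\sup_{\|u\|\le1}\|\langle Z,u\rangle\|_{L^q}^2$.*

*(ii) $\sqrt{L(X+X')}\le\sqrt{L(X)}+\sqrt{L(X')}$, whatever the dependence between $X$ and $X'$.*

*(iii) $L(AX)\le|||A|||^2L(X)$ for every matrix $A$.*

*(iv) $L(X)\le L(X+W)$ whenever $W$ is square integrable and $E[W\mid X]=0$.*

*Proof* For (i), let $T$ be the claimed bound, which we may assume positive and finite. Put $\rho=q/2$ and $t=(1-1/\rho)T$. Convexity gives $(v-t)_+\le v^\rho/(\rho T^{\rho-1})$ for $v\ge0$. Hence $\omega_p(Z)\le t+T/\rho=T$.

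Part (ii) holds because $\sqrt L$ is a supremum of linear functionals of $X$. For (iii), use $A^\top Z$ as a certificate for $X$, and note that $\omega_p(A^\top Z)\le|||A|||^2\omega_p(Z)$. Part (iv) follows from Lemma 1 and Jensen's inequality. □

### 3.2 Log-Concave Distributions

We work in an eigenbasis of $\Sigma$. Write $H$ for the second term of $\Psi(K,s)$.

*Proof (Proof of Theorem 2(i))* If $H=0$, then $\lambda_{s+1}=0$ and there is nothing to prove. Otherwise let $\vartheta=H/r$. Call an index $i\in(s,s+r]$ *active* if $\lambda_i>\vartheta$.

Suppose there are $m\ge1$ active indices. They are $s+1,\dots,s+m$, and the definition of $H$ gives $\lambda_{s+1}\cdots\lambda_{s+m}\le e^{2r}(H/m)^m$. Hence

$$\sum_{i\text{ active}}\ln(\lambda_i/\vartheta)\le2r+m\ln(r/m)\le3r.$$

Put $\ell=\ln(eK/s)$, so that $r\le2s\ell$. Give each active index the weight $a_i=1+\frac12\ln(\lambda_i/\vartheta)$. The total weight is at most $5r/2\le5s\ell$.

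Let each index with $a_i>\ell/2$ form a block by itself. Collect the other active indices into blocks, closing a block as soon as its weight exceeds $\ell/2$. These latter blocks have weight at most $\ell$. All blocks but one have weight greater than $\ell/2$, so there are at most $10s+1$ blocks.

The first $s$ coordinates, and the indices with $a_i>\ell/2$, are represented exactly by basis vectors. For any other block $J$, of size $n$, consider the ellipsoid

$$\mathcal E=\Big\{x\in\mathbb R^J:\sum_{i\in J}x_i^2/\lambda_i\le n\Big\}.$$

It contains the ball of radius $\sqrt{n\vartheta}$. Choose a maximal $2\sqrt{n\vartheta}$-separated subset of $\mathcal E$. The open balls of radius $\sqrt{n\vartheta}$ about its points are disjoint and lie in $2\mathcal E$. So the subset has at most

$$2^n\prod_{i\in J}\sqrt{\lambda_i/\vartheta}\le e^\ell=eK/s$$

points. We use their normalizations as atoms.

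Let $T^2=n^{-1}\sum_{i\in J}X_i^2/\lambda_i$. Then $X_J\in T\mathcal E$, so a multiple of one atom approximates $X_J$ with squared error at most $4n\vartheta T^2$. Since $ET^2=1$, the expected error on this block is at most $4n\vartheta$.

All remaining coordinates are approximated by zero. The total expected error is at most $\sum_{i>s+r}\lambda_i+4r\vartheta\le4\Psi(K,s)$. The sparsity is at most $11s+1\le12s$, and the number of atoms is at most $s+(10s+1)eK/s\le31K$. □

*Proof (Proof of Theorem 2(ii))* Fix a dictionary $D$. Let $I$ be a set of $s+m$ coordinates with positive eigenvalues. Let $G$ be the geometric mean of the $m$ smallest of these eigenvalues. We write $X_I$, $W_I$ and $D_I$ for the restrictions to these coordinates.

Consider a subspace $M\subset\mathbb R^I$ of dimension $s$. The projection of $W_I$ onto $M^\perp$ is log-concave. By interlacing, its covariance has determinant at least $G^m$. The slicing theorem bounds its density by $(A_0^2/G)^{m/2}$.

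The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Conditioning on $Y$, we obtain for every $\rho>0$

$$\Pr\{d(X_I,M)\le\rho\}\le\Big(\frac{2\pi eA_0^2\rho^2}{mG}\Big)^{m/2}.$$

The $s$-sparse combinations of the columns of $D_I$ lie in a union of at most $\binom Ks\le e^r$ such subspaces. Take $\rho^2=mGe^{-2r/m}/(8\pi eA_0^2)$. The probability that $X_I$ is within $\rho$ of this union is then at most $2^{-m}\le1/2$. Therefore

$$E\min_{\|y\|_0\le s}\|X_I-D_Iy\|^2\ge c_0\,mGe^{-2r/m},\qquad c_0=\frac1{16\pi eA_0^2}.\tag{7}$$

The choices $I=\{1,\dots,s+m\}$ show that $R_0(K,s)\ge c_0H$.

The left sides of (7), summed over disjoint sets $I$, are at most the full error of $D$. Use consecutive blocks of length $s+r$, with $m=r$. Since $r\ge s$, this gives

$$R_0(K,s)\ge c_0e^{-2}\,r\sum_{j\ge1}\lambda_{j(s+r)}\ge\frac{c_0}{2e^2}\sum_{i>s+r}\lambda_i.$$

Averaging the two bounds completes the proof. □

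### 3.3 The Power of Cancellation

For a random unit vector $X$ and a constant $t\ge0$, Definition 1 gives

$$\omega_p(X)\le t+\frac1p\sup_{\|u\|\le1}\Pr\{\langle X,u\rangle^2>t\}.\tag{8}$$

Our first example is a symmetrized product of $k$ random vectors. The classical polarization identity makes it $2^k$-sparse. The next lemma will show that two such products have overlap at most $e^{-k+o(k)}$, unless their factors are strongly correlated.

**Lemma 3** *Let $R$ be a real $k\times k$ matrix with $|||R|||\le1$ and $\|R\|_F^2\le F$. For every $\eta>0$,*

$$|\operatorname{per}R|\le e\sqrt k\,(k+1)^{F/\eta^2}\,(\eta+e^{-1})^k.$$

*Proof* Let $v=(k!)^{-1/2}\sum_\sigma e_{\sigma(1)}\otimes\cdots\otimes e_{\sigma(k)}$, where $\sigma$ runs over all permutations. Then $\operatorname{per}R=\langle v,R^{\otimes k}v\rangle$. If $R=U\Delta V^\top$ is a singular value decomposition, the Cauchy–Schwarz inequality gives

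$$|\operatorname{per}R|^2\le\operatorname{per}(U\Delta U^\top)\,\operatorname{per}(V\Delta V^\top).$$

At most $F/\eta^2$ singular values exceed $\eta$. So each matrix on the right is dominated by $P+\eta I$, for some orthogonal projection $P$ of rank $\rho\le F/\eta^2$. Tensor powers preserve the order of positive semidefinite matrices. It therefore suffices to bound

$$\operatorname{per}(P+\eta I)=\sum_{S\subseteq\{1,\dots,k\}}\eta^{k-|S|}\operatorname{per}P_S,$$

where $P_S$ is the principal submatrix indexed by $S$.

Let $\zeta$ be a circular complex Gaussian vector with covariance $P$. Then $\|\zeta\|^2$ is a sum of $\rho$ independent standard exponential variables. For $|S|=j\ge1$, Wick's formula and the inequality of arithmetic and geometric means give

$$\operatorname{per}P_S=E\prod_{i\in S}|\zeta_i|^2\le\frac{E\|\zeta\|^{2j}}{j^j}=\binom{\rho+j-1}j\frac{j!}{j^j}\le(k+1)^\rho\,e\sqrt k\,e^{-j}.$$

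The final bound also holds for $S=\emptyset$. Summing over $S$ proves the lemma. □

*Proof (Proof of Theorem 3(i))* Choose $\eta>0$ with $\eta+e^{-1}<2^{-a}$. Put $F=16C\ln(k+1)$, and let $\beta$ be the bound in Lemma 3. Since $(k+1)^{F/\eta^2}=e^{o(k)}$, we have $3\beta\le2^{-ak}=s^{-a}$ for all large $k$. Fix such a $k$.

Let $n$ be a large multiple of $2^k$. Choose a $k\times n$ sign matrix uniformly among those in which every vector of $\{-1,1\}^k$ occurs equally often as a column. Its rows $x_1,\dots,x_k$ are orthogonal and have norm $\sqrt n$. Hence

$$X=\frac1{\sqrt{k!\,n^k}}\sum_\sigma x_{\sigma(1)}\otimes\cdots\otimes x_{\sigma(k)}$$

is a unit vector. The polarization identity reads

$$\sum_\sigma x_{\sigma(1)}\otimes\cdots\otimes x_{\sigma(k)}=2^{-k}\sum_{\epsilon\in\{-1,1\}^k}\epsilon_1\cdots\epsilon_k\Big(\sum_i\epsilon_ix_i\Big)^{\otimes k}.$$

Each vector $\sum_i\epsilon_ix_i$ lies in the grid $\{-k,-k+2,\dots,k\}^n$. Take as atoms the $k$-th tensor powers of the grid points, scaled into the unit ball. Then $R_0(K,2^k)=0$ with $K=(k+1)^n$.

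Let $X'$ be an independent copy of $X$, with rows $x_j'$. We have $\langle X,X'\rangle=\operatorname{per}R$, where $R_{ij}=\langle x_i,x_j'\rangle/n$. Orthogonality of the rows gives $|||R|||\le1$.

We now show that $\|R\|_F$ is rarely large. Fix the $x_i$, and suppose for the moment that all entries of the $x_j'$ are independent random signs. For any $k\times k$ matrix $\Gamma$, the inequality $\cosh v\le e^{v^2/2}$ and the orthogonality of the $x_i$ give

$$E\exp\big(\sqrt{n/2}\,\langle\Gamma,R\rangle\big)\le\exp\big(\|\Gamma\|_F^2/4\big).$$

Averaging over a standard Gaussian matrix $\Gamma$ yields $E\exp(n\|R\|_F^2/4)\le2^{k^2/2}$.

The actual law of the $x_j'$ is obtained by conditioning on equal column counts. This is the most likely of at most $(n+1)^{2^k}$ possible count vectors. Consequently, under the actual law,

$$\delta_n:=\Pr\{\|R\|_F^2>F\}\le(n+1)^{2^k}2^{k^2/2}e^{-nF/4}=(n+1)^{2^k}2^{k^2/2}K^{-4C}.$$

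Fix $u$ with $\|u\|\le1$. Suppose that the event $\mathcal U=\{\langle X,u\rangle^2>2\beta\}$ has positive probability, and condition both $X$ and $X'$ on it. With $\Gamma_{\mathcal U}=E[XX^\top\mid\mathcal U]$, the conditional mean of $\langle X,X'\rangle^2$ is

$$\|\Gamma_{\mathcal U}\|_F^2\ge(u^\top\Gamma_{\mathcal U}u)^2\ge4\beta^2.$$

By Lemma 3, the same mean is at most $\beta^2+\delta_n/\Pr(\mathcal U)^2$. Thus $\Pr(\mathcal U)\le\sqrt{\delta_n/3}\,/\beta$, uniformly in $u$.

Since $K^C\sqrt{\delta_n}\to0$ as $n\to\infty$, we have $K^C\Pr(\mathcal U)\le\beta$ for all large $n$. Now (8) gives $\omega_{K^{-C}}(X)\le3\beta\le s^{-a}$. □

The second example uses the mod 2 homology cover of a graph of large girth. Such covers were embedded in Hilbert space, for a different purpose, by Arzhantseva, Guentner and Špakula [3].

*Proof (Proof of Theorem 3(ii))* Put $\alpha=\varepsilon/4$. Take a connected regular graph of degree $\Delta\ge16C/\varepsilon^2$ whose girth $g$ satisfies $(1-2\alpha)^{g-1}\le\alpha$. Such graphs exist [7].

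Fix a vertex $o$. Let $\mathcal F$ be the family of edge sets $S$ whose vertices of odd degree form the set $\{o\}\triangle\{v\}$ for some vertex $v$. We call $v$ the endpoint of $S$, and put $K=|\mathcal F|$. With one copy of $\mathbb R^2$ for each edge $f$, define the unit atoms

$$d_S=\bigotimes_f\Big(\sqrt{1-\alpha}\;e_0+(-1)^{1\{f\in S\}}\sqrt\alpha\;e_1\Big),\qquad S\in\mathcal F.$$

If the edge $f$ meets the endpoint of $S$, then $S\triangle\{f\}\in\mathcal F$, and its endpoint is the other end of $f$. There are $K\Delta/2$ unordered pairs $\{S,S\triangle\{f\}\}$ of this kind. To each pair attach the unit vector

$$\frac{d_S-d_{S\triangle\{f\}}}{2\sqrt\alpha},$$

with either choice of sign. It is a product vector whose factor at $f$ is $\pm e_1$. Let $X$ be uniform on these vectors, so that $R_0(K,2)=0$.

Two of these vectors with different edges $f$ and $f'$ have inner product at most $\alpha$ in absolute value, because the factors at $f$ and at $f'$ each contribute $\pm\sqrt\alpha$.

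Now consider two distinct pairs with the same edge $f$, and choose from them members $S$ and $S'$ with the same endpoint. Then $S\triangle S'$ is nonempty and has only even degrees, so it contains a cycle. Thus $S$ and $S'$ differ on at least $g-1$ edges other than $f$. The inner product is at most $(1-2\alpha)^{g-1}\le\alpha$ in absolute value.

The Gram matrix of any $m$ of our vectors therefore has norm at most $1+m\alpha$. If each of them has squared inner product greater than $2\alpha$ with some fixed $u\in B_N$, then $2\alpha m<1+m\alpha$, that is, $m<1/\alpha$. By (8),

$$\omega_{1/(CK)}(X)\le2\alpha+CK\cdot\frac2{\alpha K\Delta}\le\varepsilon.\qquad\square$$
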